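\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\ratio}{\mathrm{ratio}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bal}{\textsc{Balance}}
\newcommand{\Mm}{\textsc{Maximin}}

\title{Subset Selection from Biased Rankings Without a Generative Model:\\ A Dichotomy for Multiwinner Score Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
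\maketitle

\begin{abstract}
We ask which multiwinner score functions can be optimized when the input rankings are biased against a group of candidates. We allow an arbitrary latent profile, any number of voters, and any bias that preserves each voter's order within each group. Our only probabilistic assumption is that groups are assigned at random, independently of the latent profile. For modular score functions with any committee size, and for all multiwinner score functions with bounded committee size, we prove a dichotomy under a mild normalization. Vanishing regret is possible if and only if an explicit parameter of the score vector, its \emph{roughness}, tends to zero. Whenever any algorithm succeeds, it suffices to impose proportional representation on every ballot. Imposing it on the committee fails even for Borda. We also show that, with equally likely groups, every multiwinner score function admits a $(1/2-o(1))$-approximation once the optimal score per voter is much larger than the value of one seat. The constant $1/2$ is optimal. For Bloc with $m$ candidates and $k$ seats, the best achievable fraction of the latent optimum tends to $0$ for $k\ll m^{1/2}$, to $1/2$ for $m^{1/2}\ll k\ll m^{2/3}$, and to $1$ for $k\gg m^{2/3}$.
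\end{abstract}

\section{Introduction}

Hiring panels, juries and recommender systems often choose $k$ of $m$ candidates on the basis of $n$ rankings. Multiwinner score functions, such as the single non-transferable vote (SNTV), Bloc, Borda and Chamberlin--Courant (CC), turn the rankings into an objective. If the rankings undervalue a group of candidates, the committee that maximizes this objective can be poor according to the voters' unbiased, or \emph{latent}, preferences.

Kleinberg and Raghavan \cite{KR18} showed that, for one evaluator, reserving a place for the disadvantaged group can increase latent quality. Boehmer, Celis, Huang, Mehrotra and Vishnoi \cite{BCHMV23} took up the problem for many rankings. They asked when bias can be mitigated and how, and found that the answer depends on the score function. In their utility-based model, a quota on the committee needs polynomially many voters for Borda and exponentially many for SNTV.

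Their general theorem gives a sufficient condition, which concerns the score function together with generative models for preferences and bias. It needs many independent voters. It needs the expected marginal contributions within a group to be ordered consistently, and the bias to approximately preserve this aggregate order. The algorithm must also be told the correct quota. Their lower bound, in turn, concerns committee quotas with few voters. This leaves open the question behind their work: \emph{for which score functions can the effect of bias be removed, by any method?}

\paragraph{Our Contributions.}
We answer this question in a model that keeps two features of \cite{KR18}: merit is independent of group membership, and bias does not reorder candidates of the same group. The latent profile and the bias are otherwise adversarial. The independence assumption is not made in the theorems of \cite{BCHMV23}, so the two models are formally incomparable. It is, however, the setting they suggest for choosing the quota, and their simulations assign groups at random.

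Our main result is a dichotomy (Theorem~\ref{thm:main}). Let $s_j$ be the score of a single candidate in position $j$. The \emph{roughness} $\rho$ is the largest drop of $s$ between positions $j$ and $j+\sqrt j$, suitably normalized. If $\rho\to0$, then interleaving the groups proportionally on each ballot gives vanishing regret, for every $n\ge1$. If $\rho\not\to0$, no algorithm has vanishing regret, however many voters there are. This converse covers modular functions for all $k\le m/2$ and arbitrary multiwinner score functions for bounded $k$, provided that the bottom of the ballot has negligible score. For Borda, CC and Monroe, balancing recovers a $1-O(m^{-1/2})$ fraction of the optimum (Corollary~\ref{cor:borda}). By contrast, maximizing the biased Borda score under the best committee quota can lose a constant fraction (Example~\ref{ex:quota}).

Our second result needs no condition on roughness (Theorem~\ref{thm:half}). For equally likely groups and any multiwinner score function, maximizing the worst-case score over all interleavings gives expected latent score at least $\frac12\OPT-\sqrt{ns_1\OPT}$.

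Finally, we show that these two algorithms are asymptotically optimal for approval scores (Theorem~\ref{thm:approval}). The best possible ratio has three phases, with limits $0$, $1/2$ and $1$, and we locate both transitions.

\section{Other Related Work}

Proportional constraints on every prefix of a ranking were proposed as a remedy for implicit bias by Celis, Mehrotra and Vishnoi \cite{CMV20}. They use hypergeometric concentration to prove near-optimality for a single ranking with i.i.d.\ uniform utilities and sufficiently flat position discounts. Our balanced ballots are their intervention applied to each voter, and our upper bound starts from the same concentration. What is new is the exact condition under which balancing survives aggregation, and the proof that nothing else succeeds when that condition fails.

Kearns, Roth and Wu \cite{KRW17} select from incomparable populations using within-population quantiles, again with one evaluation per candidate. Mehrotra and Vishnoi \cite{MV23} debias submodular objectives given by numerical utilities. Replacing input rankings by fair ones also appears in fair rank aggregation \cite{CDKS22,WISB22}. There, as in multiwinner voting with fairness constraints \cite{CHV18}, the objective is measured on the reported rankings.

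Our problem is also one of voting with incomplete information. Bentert and Skowron \cite{BS20} and Halpern, Hossain and Tucker-Foltz \cite{HHT24} study which scoring rules can be computed from rankings of subsets. In those works the subset varies between voters. Here all voters share one partition, so its noise need not average out. Optimizing against the worst completion of partial rankings is in the spirit of Lu and Boutilier \cite{LB11}.

\section{Models of Score Functions, Bias, and Interventions}

\subsection{A Family of Score Functions}

Let $C$ be a set of $m$ candidates and let $1\le k\le m/2$. A \emph{committee} is a $k$-subset of $C$. Each of $n$ voters $v$ has a latent ranking of $C$, and $\pos_v(S)\subseteq[m]$ is the set of positions of $S$ in it. The latent score of $S$ is $F(S)=\sum_v f(\pos_v(S))$, and $\OPT$ is its maximum over committees.

\begin{definition}[\textbf{Multiwinner score function}]
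A multiwinner score function is a nonzero monotone submodular $f\colon2^{[m]}\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$ such that, writing $s_j=f(\{j\})$,
\begin{equation}\label{eq:dom}
0\le f(Q\cup\{a\})-f(Q\cup\{b\})\le s_a-s_b\qquad\text{whenever }a<b\text{ and }a,b\notin Q.
\end{equation}
\end{definition}

Condition \eqref{eq:dom} is the singleton case of domination sensitivity in \cite{BCHMV23}. Hence this class contains theirs, up to the normalization $f(\emptyset)=0$. We call $f$ \emph{modular} if $f(P)=\sum_{j\in P}s_j$. Examples are Borda ($s_j=m-j$) and $t$-approval ($s_j=1$ for $j\le t$ and $0$ otherwise). The latter is SNTV for $t=1$ and Bloc for $t=k$. The CC function $f(P)=\max_{j\in P}(m-j)$ is not modular.

We set $s_j=s_m$ for $j>m$, and write $d_t=s_t-s_{t+1}\ge0$ and $T=s_1+\dots+s_k$. Then
\begin{equation}\label{eq:basic}
\OPT\le nT,\qquad s_j\le \frac{T}{\min\{j,k\}},\qquad \sum_t d_t\min\{t,k\}\le T.
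\end{equation}
The largest score that one voter can award equals $T$ if $f$ is modular, and always lies in $[T/k,T]$.

\subsection{Multiwinner Voting in the Presence of Bias}

Fix $p\in(0,1)$ and let $q=\min\{p,1-p\}$. Constants in asymptotic notation may depend on $p$.

\begin{definition}[\textbf{Distribution-free bias model}]
An adversary chooses $n$ and the latent rankings. Each candidate then joins the disadvantaged group $G_2$ independently with probability $p$, and joins $G_1$ otherwise. Knowing the groups, the adversary replaces each latent ranking by any ranking that induces the same orders on $G_1$ and on $G_2$. The algorithm sees the groups and these biased rankings.
\end{definition}

Voters may thus be biased to different degrees and in different directions. The multiplicative bias of \cite{KR18,BCHMV23} is allowed, as is any voter-specific increasing transformation of a group's utilities. For a possibly randomized algorithm with output $S$, define
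\[
\reg=\sup\frac{\OPT-\E F(S)}{nT}\qquad\text{and}\qquad \ratio=\inf\frac{\E F(S)}{\OPT},
\]
where both extrema are over adversaries. Let $\reg^*$ and $\ratio^*$ be the best values over all algorithms.

Always $1-\ratio\ge\reg$. If a uniformly random committee has expected score $\Omega(nT)$, then also $1-\ratio=O(\reg)$. By Markov's inequality, $\ratio\to1$ gives $F(S)\ge(1-o(1))\OPT$ with high probability.

\subsection{Representational Constraints}

The intervention studied in \cite{BCHMV23} maximizes the biased score subject to $|S\cap G_2|\ge\ell$. In our model it is not enough, even if $\ell$ is chosen with hindsight.

\begin{example}[\textbf{Committee quotas fail for Borda}]\label{ex:quota}
Let $p=1/2$ and $k=o(m)$. Take disjoint sets $X,Y$ of size $\lceil\sqrt{km}\rceil$, and let $J$ contain the other candidates. For each order of $J$ there are two voters. The first ranks half of $J$, then $Y$, then $X$, then the rest. The second ranks $X$, then a fifth of $J$, then $Y$, then the rest. The bias cuts each ballot of the first kind between $Y$ and $X$, and moves $G_1$ above $G_2$ within each part. With high probability, the scores in units of $nm/2$ are as follows, up to $o(1)$.
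\begin{center}
\begin{tabular}{lccc}\toprule
 & $X$ & $Y$ & $J$\\\midrule
latent & $1.5$ & $1.3$ & $1$\\
biased, member of $G_1$ & $1.5$ & $1.55$ & $1.125$\\
biased, member of $G_2$ & $1.25$ & $1.3$ & $0.875$\\\bottomrule
\end{tabular}
\end{center}
With high probability $Y$ also has at least $k$ members in each group. Every quota then selects a subset of $Y$, whose latent score is $(13/15+o(1))\OPT$.
\end{example}

We therefore place the constraints on the ballots.

\begin{definition}[\textbf{Balanced ballots}]
A voter's \emph{balanced ballot} is the unique ranking that has the voter's within-group orders and has exactly $\lfloor t|G_2|/m\rfloor$ members of $G_2$ in its first $t$ positions, for every $t$. Let $\widetilde F$ be the score computed from the balanced ballots. The algorithm \Bal{} returns a committee maximizing $\widetilde F$.
\end{definition}

A \emph{family} specifies $f$ and $k$ for infinitely many $m$. All limits are taken as $m\to\infty$.

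\begin{problem}\label{prob}
For which families does $\reg^*\to0$? When it does not, what fraction of $\OPT$ can be recovered?
\end{problem}

\section{Algorithmic Results for Problem~\ref{prob}}\label{sec:results}

\subsection{Roughness}

A candidate's rank within its group determines its latent position $j$ up to an error of about $\sqrt j$. At most $\min\{k,\lceil\sqrt j\rceil\}$ committee members fit in a window of that length. Roughness measures how much score is at stake in one such window.

\begin{definition}[\textbf{Roughness}]
With $w_j=\lceil\sqrt j\rceil$, the roughness of $(f,k)$ is
\[
\rho=\max_{j\in[m]}\frac{\min\{k,w_j\}\,(s_j-s_{j+w_j})}{T}\in[0,1].
\]
\end{definition}

For SNTV, $\rho=1$. For Borda and CC, $\rho=O(m^{-1/2})$. For $t$-approval with $t<m$, $\rho=\min\{k,w_t\}/\min\{k,t\}$. Unlike the smoothness of \cite{BCHMV23}, roughness depends only on $s$ and $k$.

For the converse we assume that the bottom of a ballot is worth little. A family is \emph{grounded} if
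\[
\lim_{\eta\downarrow0}\ \limsup_{m\to\infty}\ \frac{k\,s_{\lceil(1-\eta)m\rceil}}{T}=0 .
\]
SNTV, Bloc, Borda, CC and $t$-approval with $t\le m/2$ are grounded. The condition excludes rules such as single-winner veto, where $\rho=1$ but a random candidate is almost optimal.

\subsection{Main Theorems}

\begin{theorem}[\textbf{Dichotomy}]\label{thm:main}
For every multiwinner score function and every $k$, \Bal{} has $\reg=O(\rho^{1/4})$. For a grounded family in which $f$ is modular or $k$ is bounded, the following are equivalent:
\begin{enumerate}
\item[(a)] some algorithm has $\reg\to0$;
\item[(b)] \Bal{} has $\reg\to0$;
\item[(c)] $\rho\to0$.
\end{enumerate}
\end{theorem}

In both cases of the dichotomy, \Bal{} runs in polynomial time. Some restriction on $f$ or $k$ is needed. For example, let $f(P)$ indicate that $P$ meets the top half of the ballot, and let $1\ll k\ll\sqrt m$. Then $\rho=1$, yet a random committee is almost optimal.

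\paragraph{Proof overview of Theorem~\ref{thm:main}.}
The upper bound charges the error of a balanced ballot to the candidates that cross each position. The main difficulty is (a)$\Rightarrow$(c). An algorithm can compare different voters' lists to learn how the groups interleave, and it can avoid candidates whose scores are uncertain. To prevent the first, we arrange candidates in a long line with a hidden random order. Voters rank the line as a block, forwards or backwards, so all of them together reveal no more than one does. To prevent the second, we need the center of the line to be its only good location, for an arbitrary rough vector $s$. We weight the placements of the line by the local drops of $s$ itself. The score along the line is then, up to a constant and a small error, an autocorrelation, and so it peaks at the center.

\medskip
For rough functions we use a different algorithm. Call a ranking \emph{consistent} with voter $v$ if it has $v$'s within-group orders, and let
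\[
F^-(S)=\sum_v\ \min_{\succ\text{ consistent with }v} f(\pos_\succ(S)).
\]
The algorithm \Mm{} returns a committee maximizing $F^-$.

\begin{theorem}[\textbf{A guarantee for every score function}]\label{thm:half}
For every multiwinner score function, every $k$ and every adversary, \Mm{} satisfies
\[
\E F(S)\ge q\left(\OPT-2\sqrt{ns_1\OPT}\right).
\]
For modular $f$, a randomized polynomial-time algorithm has the same guarantee.
\end{theorem}

For $p=1/2$ and $\OPT/(ns_1)\to\infty$, this is $(1/2-o(1))\OPT$. Theorem~\ref{thm:approval} shows that the constant $1/2$ cannot be improved.

\subsection{Applications}

\begin{corollary}[\textbf{Score vectors of fixed shape}]\label{cor:shape}
Let $\psi\colon(0,1]\to[0,1]$ be non-increasing and not identically zero, with $\psi(x)\to0$ as $x\uparrow1$. For the modular family $s_j=\psi(j/m)$, we have $\ratio^*\to1$ if and only if $\psi$ is continuous or $k/\sqrt m\to\infty$.
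\end{corollary}

Balancing does not depend on the rule, so it can precede any selection procedure. This includes greedy CC and greedy Monroe, for which \cite{BCHMV23} ask for an intervention. The Monroe score of $S$ is the maximum of $\sum_v(m-\pos_v(\pi(v)))$ over assignments $\pi$ that give each member of $S$ either $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$ voters.

\begin{corollary}[\textbf{Borda, CC and Monroe}]\label{cor:borda}
For each of these scores, and for all $n$ and $k$, running an $\alpha$-approximation algorithm on the balanced ballots gives $\E F(S)\ge(\alpha-O(m^{-1/2}))\OPT$.
\end{corollary}

\section{Proofs of Algorithmic Results in Section~\ref{sec:results}}

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:main}}

Fix a voter. Let $A(t)$ be the number of members of $G_2$ in the latent top $t$, let $B(t)=\lfloor t|G_2|/m\rfloor$, and let $D_t=|A(t)-B(t)|$. The process $X_t=A(t)-pt$ has independent centered increments of variance at most $1/4$, and $D_t\le|X_t|+\frac tm|X_m|+1$. The Cauchy--Schwarz and Doob inequalities give
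\begin{equation}\label{eq:D}
\E D_t\le2\sqrt t\qquad\text{and}\qquad \E\max_tD_t\le2\sqrt m+1.
\end{equation}

A candidate \emph{crosses} $t$ if it is in the top $t$ of exactly one of the latent and balanced ballots. In the latent order, the crossing candidates are the last $D_t$ members of one group up to position $t$ and the first $D_t$ members of the other group after it.

For a committee $S$, let $P$ and $\widetilde P$ be its latent and balanced position sets, and let
\[
N_t(S)=\bigl||P\cap[t]|-|\widetilde P\cap[t]|\bigr|.
\]
This is at most $\min\{D_t,t,k\}$. It is also at most the number of members of $S$ that cross $t$.

\begin{lemma}\label{lem:cross}
$|f(P)-f(\widetilde P)|\le\sum_td_tN_t(S)$.
\end{lemma}
\begin{proof}
Write $P=\{a_1<\dots<a_k\}$ and $\widetilde P=\{b_1<\dots<b_k\}$. Starting from either set, move the $i$th element to $\min\{a_i,b_i\}$, for $i=1,\dots,k$ in turn. Each nontrivial move is to a free position, and both sequences end at the same set. By \eqref{eq:dom}, the difference is at most $\sum_i|s_{a_i}-s_{b_i}|=\sum_td_tN_t(S)$.
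\end{proof}

\begin{lemma}\label{lem:uniform}
$\E\max_S\sum_td_tN_t(S)=O(\rho^{1/4}T)$.
\end{lemma}
\begin{proof}
Every $d_t$ is at most $\rho T$, so we may assume $\eps:=\rho^{1/4}>0$. We split the positions into three ranges.

\emph{Range 1: $t\le100/\eps^2$.} By \eqref{eq:D}, the expected contribution is at most $\rho T\sum_{t\le100/\eps^2}2\sqrt t=O(\eps T)$.

\emph{Range 2: $t>100/\eps^2$ and $\sqrt t\le\eps k$.} Here $\E D_t\le2\eps\min\{t,k\}$. By \eqref{eq:basic}, the expected contribution is at most $2\eps T$.

\emph{Range 3: $t>100/\eps^2$ and $\sqrt t>\eps k$.} Let $h_t=\lfloor\sqrt t/\eps\rfloor\le t/10$. Call $t$ \emph{tame} if every candidate crossing $t$ has latent position within $h_t$ of $t$. This holds if $D_t\le qh_t/2$ and each of the intervals $(t-h_t,t]$ and $(t,t+h_t]$ contains at least $qh_t/2$ members of each group. No condition on the second interval is needed if $t+h_t>m$. By Markov's and Chebyshev's inequalities, $t$ fails to be tame with probability $O(\sqrt t/h_t+1/h_t)=O(\eps)$. Since $N_t(S)\le\min\{t,k\}$, positions that are not tame contribute $O(\eps T)$ in expectation.

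Now consider a candidate with latent position $j$. The tame positions $t$ that it crosses satisfy $t\ge j/2$ and $|t-j|\le2\sqrt j/\eps$. Cover them greedily by windows $[t,t+w_t)$, each starting at one of them. This takes $O(1/\eps)$ windows. The sum of $d$ over each window is at most $\rho T/\min\{k,w_t\}\le\rho T/(\eps k)$. Summing over the $k$ members of any $S$, tame positions contribute $O(\rho T/\eps^2)=O(\eps T)$.
\end{proof}

Summing over voters gives $\E\max_S|F(S)-\widetilde F(S)|=O(\rho^{1/4}nT)$. A maximizer of $\widetilde F$ loses at most twice this amount. This proves the upper bound, and with it (c)$\Rightarrow$(b)$\Rightarrow$(a). The remaining implication is proved in Section~\ref{sec:lower}.

\subsection{Proof of Theorem~\ref{thm:half}: The Maximin Committee}

Let $S^\star$ be a latent optimum, chosen before the groups are drawn. Latent rankings are consistent, so $F(S)\ge F^-(S)\ge F^-(S^\star)$. It suffices to bound $\E F^-(S^\star)$. Fix a voter, and let $P=\{a_1<\dots<a_k\}$ be the latent positions of $S^\star$. Let $G$ be a group of probability $q$, and let $G'$ be the other group.

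\paragraph{Step 1 (A set that every interleaving dominates).}
Scan $a_1,\dots,a_k$ with a counter that starts at zero. If the candidate at $a_i$ is in $G'$, increase the counter by one. If it is in $G$ and the counter is positive, decrease the counter by one and put $a_i$ into a set $Q$. For every $t$, each group then has at least $|Q\cap[t]|$ members of $S^\star$ in the latent top $t$.

The top $t$ of any consistent ranking consists of initial segments of the two within-group lists, of total length $t$. So for at least one group, it contains all members of that group in the latent top $t$. The position set $P'$ of $S^\star$ in this ranking therefore satisfies $|P'\cap[t]|\ge|Q\cap[t]|$ for all $t$. Monotonicity and \eqref{eq:dom} give $f(P')\ge f(Q)$.

\paragraph{Step 2 (The expected value of $Q$).}
Let $y_i=f(\{a_1,\dots,a_i\})$, with $y_0=0$. Submodularity gives $f(Q)\ge\sum_{a_i\in Q}(y_i-y_{i-1})$ and $y_i\le is_1$.

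Encode members of $G'$ as $+1$ and members of $G$ as $-1$. The counter is zero after $l$ steps exactly when all suffix sums of these steps are nonpositive. As $q\le1/2$, the probability of this is at most its value for a fair walk, which is $2^{-l}\binom l{\lfloor l/2\rfloor}\le(l+1)^{-1/2}$. Thus $\Pr[a_i\in Q]\ge q(1-i^{-1/2})$. Moreover,
\[
y_i-y_{i-1}=(\sqrt{y_i}+\sqrt{y_{i-1}})(\sqrt{y_i}-\sqrt{y_{i-1}})\le2\sqrt{is_1}\,(\sqrt{y_i}-\sqrt{y_{i-1}}).
\]
Hence $\E f(Q)\ge q\bigl(f(P)-2\sqrt{s_1f(P)}\bigr)$. Summing over voters and applying Cauchy--Schwarz proves the bound.

\paragraph{Step 3 (Computation for modular $f$).}
Extend $F^-$ to vectors $x\in[0,1]^C$ with $\sum_cx_c=k$ by $F^-(x)=\sum_v\min_\succ\sum_cx_cs_{\pos_\succ(c)}$. Each minimum is a shortest-path problem in the directed $(|G_1|+1)\times(|G_2|+1)$ grid of interleavings, with edge lengths linear in $x$. By shortest-path duality, maximizing $F^-(x)$ is a linear program of polynomial size. Draw a committee with marginals equal to an optimal $x$, for example by systematic sampling \cite{Mad49}. Its expected latent score is $\sum_cx_cF(\{c\})\ge F^-(x)\ge F^-(S^\star)$. \qed

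\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:shape}]
The family is grounded, $T=\Theta(k)$, and a random committee scores $\Omega(nT)$. By Theorem~\ref{thm:main}, $\ratio^*\to1$ if and only if $\rho\to0$. A continuous $\psi$ is uniformly continuous, being bounded and monotone, and then $\rho\to0$. For any $\psi$ we have $\rho=O(\sqrt m/k)$. If $\psi$ is discontinuous, it jumps at some $x\in(0,1)$, and $j=\lceil xm\rceil-1$ gives $\rho=\Omega(\min\{1,\sqrt m/k\})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:borda}]
If a member of $G_2$ moves from latent position $j$ to balanced position $j'$, then $B(j')=A(j)$. Hence $|j-j'|\,|G_2|/m\le D_j+1$, and the same argument applies to $G_1$. Both groups have at least $qm/2$ members with probability $1-O(1/m)$. By \eqref{eq:D}, the largest displacement on a ballot has expectation $O(\sqrt m)$.

Divide the Borda score by $k$. For all three scores, $\max_S|F(S)-\widetilde F(S)|$ is then at most the sum over ballots of the largest displacement. So $\E F(S)\ge\alpha\OPT-O(n\sqrt m)$. Finally, $\OPT\ge n(m-1)/2$, as one sees by assigning voters evenly to seats and filling the seats at random.
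\end{proof}

\section{Impossibility Results for Problem~\ref{prob}}\label{sec:lower}

In all lower bounds, the bias places $G_1$ above $G_2$. The algorithm's information $\cI$ then consists of the groups and the within-group orders. We use random latent profiles, drawn independently of the groups. The \emph{gap} of such a profile is
\[
\E\Bigl[\OPT-\max_S\E[F(S)\mid\cI]\Bigr].
\]
By averaging, $\reg^*$ is at least the gap divided by $nT$.

Ballots may have fixed real weights, with $n$ their total. Rational approximation and duplication turn these into ordinary profiles. A set of candidates is \emph{symmetrized} in a ballot if the ballot's weight is split equally among all ways of placing that set in its positions.

\subsection{Hiding a Position in a Line}

A \emph{line} is a set of $N$ candidates in a uniformly random order. It is \emph{mixed} if each group contains at least $qN/2$ of its members. By Chebyshev's inequality, this has probability $1-O(1/N)$.

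\begin{lemma}\label{lem:line}
Condition on groups for which a line is mixed, and on its two within-group orders. For each member $c$ and each $y\in[N/4,3N/4]$, the probability that $c$ is $y$th in the line is $O(N^{-1/2})$.
\end{lemma}
\begin{proof}
All interleavings remain equally likely. Suppose that $c$ is $r$th among the $N_1$ members of its group. The event forces exactly $r$ of the first $y$ places to belong to that group. With $\pi=N_1/N\in[q/2,1-q/2]$, this has probability
\[
\frac{\Pr[\mathrm{Bin}(y,\pi)=r]\cdot\Pr[\mathrm{Bin}(N-y,\pi)=N_1-r]}{\Pr[\mathrm{Bin}(N,\pi)=N_1]}.
\]
By Stirling's formula, each factor in the numerator is $O(N^{-1/2})$ and the denominator is $\Omega(N^{-1/2})$.
\end{proof}

\subsection{Turning a Drop into a Peak}

Let $0<\rho_0\le1$, $M=\lceil4/\rho_0\rceil$ and $\kappa=\rho_0^2/(16M^2)$. Let $j,w,H$ be positive integers with $L:=\lfloor\kappa H/4\rfloor\ge w$. Suppose that $s$ is non-increasing on $[j-3H,j+3H]$, takes values in $[0,1]$ there, and satisfies $s_j-s_{j+w}\ge\rho_0$.

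Let $\chi(a)$ equal $1$ for $|a-j|\le H$, equal $0$ for $|a-j|\ge2H$, and be linear in between. For integers $|x|\le L$, define
\[
g(a)=s_a-s_{a+2w},\qquad \phi(x)=\frac1{2w}\sum_a\chi(a)g(a)\,(s_{a+x}+s_{a-x}).
\]

\begin{lemma}[\textbf{Peak lemma}]\label{lem:peak}
We have $\sum_a\chi(a)g(a)\le2w$. The function $\phi$ is even, and for $1\le x\le L$,
\[
\frac{\kappa}{\lceil w/x\rceil^2}-\frac{2x}H\ \le\ \phi(0)-\phi(x)\ \le\ \frac xw .
\]
\end{lemma}
\begin{proof}
Only the values of $s$ on $[j-3H,j+3H]$ matter, so extend them to $\mathbb Z$ by constants on both sides. Put $h(a)=s_a-s_{a+x}$. Then $g$ and $h$ take values in $[0,1]$, and telescoping gives $\sum g\le2w$ and $\sum h\le x$. Let
\[
u(a)=g(a)-g(a+x)=h(a)-h(a+2w).
\]

\emph{Step 1 (A sum of squares).} Since $2s_a-s_{a+x}-s_{a-x}=h(a)-h(a-x)$, summation by parts gives
\[
2w(\phi(0)-\phi(x))=\sum_a\chi(a)h(a)u(a)+\sum_ah(a)g(a+x)\bigl(\chi(a)-\chi(a+x)\bigr).
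\]
As $\chi$ is $1/H$-Lipschitz, the last sum has absolute value at most $2wx/H$. Next, $2h(a)u(a)=u(a)^2+h(a)^2-h(a+2w)^2$, and
\[
\Bigl|\sum_a\chi(a)\bigl(h(a)^2-h(a+2w)^2\bigr)\Bigr|=\Bigl|\sum_ah(a)^2\bigl(\chi(a)-\chi(a-2w)\bigr)\Bigr|\le\frac{2wx}H.
\]
With $U=\sum_a\chi(a)u(a)^2$, we obtain
\begin{equation}\label{eq:sos}
\Bigl|\phi(0)-\phi(x)-\frac U{4w}\Bigr|\le\frac{2x}H.
\end{equation}
The upper bound follows from $U\le\sum|u|\le2x$ and $H\ge4w$.

\emph{Step 2 (A lower bound on $U$).} On the $w$ integers of $I=(j-w,j]$ we have $g\ge\rho_0$. Let $r=\lceil w/x\rceil$. The translates $I+irx$, for $i=1,\dots,M$, are disjoint. On one of them the sum of $g$ is at most $2w/M\le\rho_0w/2$. For this $i$,
\[
\frac{\rho_0w}2\le\sum_{a\in I}\bigl(g(a)-g(a+irx)\bigr)=\sum_{l=0}^{ir-1}\ \sum_{a\in I}u(a+lx)\le Mr\sqrt{wU}.
\]
The last step is Cauchy--Schwarz. It uses that $\chi=1$ at every argument of $u$, which holds because $w\le H$ and $Mrx\le2ML\le H$. Therefore $U/(4w)\ge\kappa/r^2$, and \eqref{eq:sos} completes the proof.
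\end{proof}

\subsection{Modular Score Functions}

\begin{theorem}\label{thm:lower}
Consider a grounded modular family with $\rho\ge\rho_0>0$. For infinitely many of its $m$, there is a random profile with gap $\Omega(nT)$. The constant may depend on the family, but not on $m$.
\end{theorem}
\begin{proof}
Let $j$ attain the maximum in the definition of $\rho$, and let $w=w_j$. Then $ks_j/T\ge\rho_0$. By groundedness, there is a constant $\eta\in(0,1)$ with $j\le(1-\eta)m$ for all large $m$. Pass to a subsequence on which $j$ is constant or tends to infinity. Throughout, $m$ is sufficiently large.

\paragraph{Case A ($j$ is constant).}
Some $t\in[j,j+w)$ has $d_t\ge\rho_0T/w^2$. Take $k$ disjoint pairs of candidates and $k$ ballots of weight one. Ballot $i$ places pair $i$ in positions $t$ and $t+1$, in an independent uniformly random order. It symmetrizes all other candidates.

Let $s'$ be the average of $s$ over the other $m-2$ positions. Then
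\[
s'\le s_{t+1}+\frac{(t-1)T}{m-2}\le s_t-\frac{d_t}2.
\]
The first member of each pair scores $V=s_t+(k-1)s'$, and the second scores $V-d_t$. Unpaired candidates score $ks'\le V-d_t/2$. So $\OPT=kV$.

If a pair is split between the groups, exchanging its members does not change $\cI$. Both members then have conditional expected score $V-d_t/2$. If $Y$ pairs are split, only $k-Y$ candidates have a larger conditional expected score, and none exceeds $V$. The gap is thus at least $\E Y\cdot d_t/2=p(1-p)kd_t=\Omega(nT)$.

\paragraph{Case B ($j\to\infty$).}
By \eqref{eq:basic}, $\min\{k,w\}\ge\rho_0\min\{k,j\}$. Since $w=o(j)$, this forces $k\le w/\rho_0=o(j)$. Scale $s$ so that $T=k$. Then $s_j-s_{j+w}\ge\rho_0$, the average of $s$ is at most $1$, and $s_a\le1$ for $a\ge k$.

Let $H=\lfloor\eta j/10\rfloor$. Then $[j-3H,j+3H]\subseteq(k,m]$, and Lemma~\ref{lem:peak} applies. Let $\Lambda$ be a line of $N=2L+1=\Theta(w^2)$ candidates, with places indexed by $x\in\{-L,\dots,L\}$.

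\emph{Step 1 (The peak is hidden).} Condition on groups for which $\Lambda$ is mixed, and on its within-group orders. By Lemma~\ref{lem:line}, there is a constant $\eps\in(0,1)$ such that each member has index $|x|<\eps w$ with probability at most $1/2$. Let $\delta=\kappa/(2\lceil1/\eps\rceil^2)$.

The error term $2x/H$ in Lemma~\ref{lem:peak} is $o(1)$ for $x\le w$, and is at most $\kappa/2$ for $w\le x\le L$. Hence $\phi(x)\le\phi(0)-\delta$ for $|x|\ge\eps w$, and $\phi(x)\le\phi(0)+o(1)$ for all $x$. So the conditional expectation of $\phi$ at the index of any given member is at most $\phi(0)-\delta/3$.

On the other hand, let $k'=\min\{k,\lfloor\delta w/6\rfloor\}$, which is $\Omega(k)$. The $k'$ indices $0,\dots,k'-1$ all have $\phi(x)\ge\phi(0)-\delta/6$.

\emph{Step 2 (The profile).} Let $Z$ be a set of $k-k'$ candidates outside $\Lambda$. Let $J$ contain all remaining candidates, so $|J|\ge m/2$. Every ballot ranks $Z$ first in a fixed order, and symmetrizes $J$. There are two kinds of ballots.
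\begin{itemize}
\item For each $a$ with $\chi(a)>0$ and each sign, a ballot of weight $\chi(a)g(a)/(2w)$ places the member of $\Lambda$ with index $x$ in position $a\pm x$. These ballots have total weight at most $2$.
\item A ballot of weight $b=10/(\rho_0\eta)$ places $\Lambda$ directly after $Z$, and symmetrizes $\Lambda$.
\end{itemize}
The line is a contiguous block in every ballot. Consequently $\cI$ is determined by the groups and the within-group orders of $\Lambda$.

\emph{Step 3 (The gap).} Let $\sigma$ be the average of $s$ over the positions of $\Lambda$ in the last ballot. The member with index $x$ has total score $b\sigma+\phi(x)$. Write $V=b\sigma+\phi(0)$.

A member of $J$ receives at most $2$ per unit of weight, and so at most $4$ from ballots of the first kind. In the last ballot, all positions of $J$ have score at most $\sigma$. Since $k+N\le j$, we have $\sigma\ge s_j$, so at least $m-j-w\ge\eta m/2$ of these positions have score at most $\sigma-\rho_0$. A member of $J$ therefore scores at most
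\[
b(\sigma-\rho_0\eta/2)+4=b\sigma-1\le V-\delta/3.
\]
Members of $Z$ precede all other candidates on every ballot, so their scores are fixed and at least $V$. When $\Lambda$ is mixed, Step 1 now gives
\[
\max_S\E[F(S)\mid\cI]\le F(Z)+k'(V-\delta/3)\qquad\text{and}\qquad\OPT\ge F(Z)+k'(V-\delta/6).
\]
The gap is at least $(1-o(1))k'\delta/6$. This is $\Omega(nT)$ because $n\le b+2$ and $T=k$.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:main}}

Suppose $\rho\not\to0$, and pass to a subsequence with $\rho\ge\rho_0>0$. If $f$ is modular, or if $k=1$ infinitely often, Theorem~\ref{thm:lower} contradicts (a). Otherwise we may assume that $k\ge2$ is constant. We reduce to one seat by forcing the other $k-1$.

Scale $f$ so that $s_1=1$, whence $1\le T\le k$. Fix a set $Z$ of $k-1$ candidates and let $m'=m-k+1$. Groundedness gives $s_{m'}=o(1)$. The vectors $(s_1,\dots,s_{m'})$ with one seat form a grounded family with roughness at least $\rho_0/k-o(1)$. For infinitely many $m$, Theorem~\ref{thm:lower} therefore gives a random profile on $C\setminus Z$, of total weight one, whose one-seat gap is at least a constant $\delta>0$.

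Append $Z$ to the bottom of each of its ballots, in a fixed order, and call the result $R_1$. By monotonicity and subadditivity, the score of $Z\cup\{c\}$ in $R_1$ differs from that of $\{c\}$ by at most $ks_{m'}=o(1)$.

Let $R_0$ spread weight one uniformly over all rankings whose first candidate is in $Z$. Let $P$ be a uniform $k$-subset of $\{2,\dots,m\}$, and let $y$ be uniform in $P$. In $R_0$, a committee with $i$ members of $Z$ has score
\[
\E f(P)+\frac{i}{k-1}\,\gamma,\qquad\text{where}\quad\gamma=\E\bigl[f((P\setminus\{y\})\cup\{1\})-f(P)\bigr].
\]
The expression in brackets is nonnegative by \eqref{eq:dom}. Choose a constant $\eta'>0$ with $ks_{\lceil(1-\eta')m\rceil}\le1/2$ for all large $m$. The expression is at least $1/2$ when all of $P$ lies at or after position $(1-\eta')m$, an event whose probability tends to $(\eta')^k$. So $\gamma\ge\gamma_0$ for a constant $\gamma_0>0$.

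Combine $R_1$ with $R_0$ scaled to weight $k^2/\gamma_0$. Omitting a member of $Z$ now costs more than $k$, while $R_1$ contributes between $0$ and $k$ to any committee. Hence both $F(S)$ and $\E[F(S)\mid\cI]$ are maximized by committees of the form $Z\cup\{c\}$. These all have the same score in $R_0$, and $R_0$ is deterministic. The gap is thus at least $\delta-o(1)$, while $nT=O(1)$. This contradicts (a). \qed

\begin{remark}[\textbf{Independent voters do not help}]
A weighted profile is also a distribution over rankings. Biased i.i.d.\ samples from it can be simulated from $\cI$, and their latent scores per voter converge to those of the profile. Our lower bounds, including those of the next section, therefore persist for i.i.d.\ voters as $n\to\infty$.
\end{remark}

\section{Case Study: SNTV, Bloc, and Approval Scores}

When $t=o(m)$, the optimum of $t$-approval can be far below $nT$, and vanishing regret need not give a good ratio. For these rules we determine the ratio directly.

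\begin{theorem}[\textbf{Three phases}]\label{thm:approval}
Let $p=1/2$. For $t$-approval with $1\le t,k\le m/2$,
\[
\ratio^*\longrightarrow\begin{cases}
0&\text{if }kt/m\to0,\\
1/2&\text{if }kt/m\to\infty\text{ and }k\sqrt t/m\to0,\\
1&\text{if }k\sqrt t/m\to\infty.
\end{cases}
\]
For other fixed $p$, the first and third limits are unchanged, and in the middle regime $q-o(1)\le\ratio^*\le1/2+o(1)$.
\end{theorem}

For Bloc, the transitions are at $k=m^{1/2}$ and $k=m^{2/3}$. For SNTV with $k=o(m)$, no algorithm guarantees a constant fraction of the optimum.

\begin{proof}
\emph{Step 1 (Algorithms).} A random committee shows that $\OPT\ge nkt/m$. Balancing changes a voter's score for any committee by at most $D_t$. By \eqref{eq:D}, \Bal{} has $\ratio\ge1-4m/(k\sqrt t)$. By Theorem~\ref{thm:half}, \Mm{} has $\ratio\ge q\bigl(1-2\sqrt{m/(kt)}\bigr)$.

\emph{Step 2 (Upper bound in the middle regime).} Here $t\to\infty$. Let $\nu=\lfloor m/(2t)\rfloor$ and $u=\lceil k/\nu\rceil$. For large $m$ we have $1\le\nu\le k$, $k\le\nu u\le2k$, and $u\le4kt/m+1=o(\sqrt t)$.

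Take $\nu$ disjoint independent lines of $2t-u$ candidates. Each line has two voters. One ranks it forwards at the top of the ballot, the other ranks it backwards at the top, and both rank the other candidates in a fixed order. The middle $u$ members of each line are approved twice, and all other candidates at most once. So $\OPT=2k$.

By Lemma~\ref{lem:line}, given $\cI$, a member of a mixed line is approved twice with probability $O(u/\sqrt t)$. Lines that are not mixed contain, in expectation, $O(\nu u/t)$ candidates approved twice. Every algorithm thus has
\[
\E F(S)\le k+O(ku/\sqrt t)+O(k/t)=(1+o(1))k.
\]

\emph{Step 3 (Upper bound when $kt/m\to0$).} Fix an integer $M\ge2$, and let $W=M^4$ and $\eps=M^{-3}$. Implied constants below do not depend on $M$. Choose an integer $K=K(M)\ge4/q$ so large that $W$ lines of length $Kt$ are all mixed with probability at least $1-1/M$.

Take $kM$ \emph{special} candidates. Each is \emph{strong} independently with probability $1/M$. Each has $W$ voters of its own, and each voter has a private independent line of $Kt$ other candidates. This uses $kM(1+WKt)$ candidates, which is at most $m$ for large $m$.

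A voter ranks its line first and inserts its special candidate at position $t+1$. If that candidate is strong, the voter instead uses position $t$, independently with probability $\eps$. The remaining candidates follow in a fixed order.

Condition on groups for which the voter's line is mixed. Let $Q_0$ and $Q_1$ be the laws of the voter's within-group orders under insertion at $t+1$ and at $t$, respectively. Given the line's within-group orders and the groups in its first $t-1$ places, its $t$th member lies outside the special candidate's group with probability at least $(qKt/2-t)/(Kt)\ge q/4$. In that event the two insertions look the same. So $Q_0\ge(q/4)Q_1$, and
\[
\chi^2\bigl((1-\eps)Q_0+\eps Q_1\,\big\|\,Q_0\bigr)\le4\eps^2/q.
\]
Over $W$ independent voters, the divergence is at most $(1+4\eps^2/q)^W-1=O(M^{-2})$. All other ballots are independent of whether this candidate is strong. Allowing for lines that are not mixed, the two conditional laws of $\cI$ have total variation distance $O(1/M)$.

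Thus $\Pr[c\in S\mid c\text{ strong}]\le\Pr[c\in S]+O(1/M)$ for each special $c$. Summing over $c$, the committee contains $O(k/M)$ strong candidates in expectation.

A strong candidate has score $X\sim\mathrm{Bin}(W,\eps)$, with $\E X=M$ and
\[
\E\max\{X-2M,0\}\le\frac{\mathrm{Var}(X)}{4M}\le\frac14.
\]
There are $k$ strong candidates in expectation, and every other candidate scores at most $1$. Therefore $\E F(S)\le k+2M\cdot O(k/M)+k/4=O(k)$.

Finally, split the special candidates into $k$ sets of size $M$. Each set contains a strong candidate with probability at least $1/2$, so $\E\,\OPT\ge kM/2$. Hence $\limsup\ratio^*=O(1/M)$, and $M$ was arbitrary.
\end{proof}

\section{Conclusion and Future Work}

When merit is independent of group and bias preserves within-group order, the possibility of debiasing is a property of the score function and the committee size. For grounded modular rules, and for all grounded rules with boundedly many seats, it is decided by how the scores vary over windows of length $\sqrt j$. One intervention on the ballots achieves vanishing regret in every case where any algorithm does.

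Several questions remain. We do not have a characterization for non-modular functions with unbounded $k$. Nor do we characterize $\ratio^*\to1$ for all rules whose optimum can be $o(nT)$. For unequal groups, the middle phase of Theorem~\ref{thm:approval} is located only between $q$ and $1/2$. Our guarantees also do not cover bias that reorders candidates within a group, as the swapping-based model of \cite{BCHMV23} can. Finally, independence of group and latent merit is a substantive assumption, which should be examined before balancing is used in practice.

\end{document}
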